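\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb,enumerate}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand\norm[1]{\left\| #1\right\|}
\newcommand\inner[1]{\langle #1\rangle}

\newtheorem{teo}{\sc Theorem}[section]
\newtheorem{lemma}{\sc Lemma}[section]
\numberwithin{equation}{section}

\begin{document}

\title[The Range of Approximate Controllability]
{The Range of Approximate Controllability for Impulsive Heat Equations with Delay and a Superlinear Memory of One Sign}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Guevara and Leiva proved that impulses, a delay and a bounded memory do not destroy the approximate controllability of a parabolic equation. We ask how fast the kernel of an unbounded memory must vanish at lag zero for this to remain true. Consider the Dirichlet heat equation on a smooth bounded domain with the memory $\int_0^t k(t-s)|z(s,x)|^p\,ds$, where $p>1$ and $k(\sigma)=\exp(-(\ell^2+o(1))/(4\sigma))$ as $\sigma\to0$, $\ell>0$. We show that the control has the finite range
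\[
R_*=\frac{\ell}{\sqrt p-1}.
\]
If some control yields a solution up to the final time, then the final state can be approximately prescribed within geodesic distance $R_*$ of the control region. Beyond that distance it obeys a lower bound independent of the control. The first statement holds for memories of any sign with this growth, with impulses, and with delay terms of arbitrary growth in the delayed state. The second needs the sign of the memory and a delay term that is bounded below. For memories that are not local in space we prove a Hilbert space version, in which $\ell/\sqrt p$ replaces $R_*$.
\end{abstract}

\maketitle

\section{Introduction}

In many chemical and biological processes a reaction is felt only some time after it takes place. The waiting time is seldom a fixed number. When a product has to diffuse before it can act, every positive lag occurs, although very short lags are extremely unlikely. For control theory the short lags are the important ones, because they decide whether a fast control can finish its work before the system reacts.

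Guevara and Leiva \cite{GL20} put forward the conjecture that controllability survives the addition of impulses, delays and some kinds of memory. They proved it for parabolic equations with a bounded memory and a delay term of arbitrary growth; see also \cite{GL18,LZ}. Following Bashirov et al.\ \cite{BG,BM}, they act on a final interval shorter than the delay, so that the unbounded nonlinearity never sees the large states created by the control. Without a delay the situation is different. A globally Lipschitz reaction preserves the approximate controllability of the heat equation \cite{FPZ}, but a power can destroy it \cite{He,FZ}. We study the case in between: \emph{if a superlinear memory sees all of the past, how small must the weight of the recent past be for the system to remain controllable?}

Much is known about linear memories \cite{BI,CZZ,GI,HP,WZZ}. Null controllability has also been studied for kernels that decay as $t$ approaches the final time \cite{AF}. Such sufficient conditions come from Carleman weights, and the survey \cite{CCEM} asks for assumptions that are intrinsic to the model instead. We know of no earlier sharp condition for a superlinear memory, nor of an earlier result in which a memory confines the control to a finite positive distance.

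Let $\Omega\subset\R^N$ be a bounded connected open set with $C^\infty$ boundary, and let $\omega\subset\Omega$ be open and nonempty. We consider
\begin{equation}\label{eq:main}
\left\{
\begin{array}{ll}
\displaystyle \partial_tz=\Delta z+1_\omega u+\int_0^tM(t,s,x,z(s,x))\,ds &\\[2mm]
\qquad\quad+\,F(t,x,z(t,x),z(t-r,x),u(t,x)) & \text{in }(0,\tau)\times\Omega,\\[1mm]
z=0&\text{on }(0,\tau)\times\partial\Omega,\\[1mm]
z=\Phi&\text{in }[-r,0]\times\Omega,\\[1mm]
z(t_j^+,x)=z(t_j,x)+I_j(x,z(t_j,x)),& j=1,\dots,m.
\end{array}\right.
\end{equation}
Here $r>0$ and $0<t_1<\dots<t_m<\tau$; we put $t_m=0$ if there are no impulses. The history $\Phi$ and the control $u$ are bounded Borel functions, and $u=0$ outside $\omega$. The real functions $M,F,I_j$ are Borel and bounded on bounded sets. Moreover, $M$ is Lipschitz in $z(s,x)$ and $F$ is Lipschitz in $z(t,x)$, uniformly on bounded sets.

Let $T(t)$ be the Dirichlet heat semigroup. A solution is a bounded function which satisfies, with $x$ omitted,
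\begin{align*}
z(t)={}&T(t)\Phi(0)+\int_0^tT(t-s)\Big[1_\omega u(s)+\int_0^sM(s,l,z(l))\,dl\Big]ds\\
&+\int_0^tT(t-s)F(s,z(s),z(s-r),u(s))\,ds+\sum_{t_j<t}T(t-t_j)I_j(z(t_j)).
\end{align*}
By the contraction principle there is a unique local solution, and it can be continued as long as it stays bounded. Since it may blow up, we define
\[
\Rc=\{z(\tau):\ u\text{ is a control whose solution exists on }[0,\tau]\}\subset L^2(\Omega).
\]
This set is nonempty if $\tau$ is small. It is nonempty for all $\tau$ if $\Phi=0$ and the nonlinear terms vanish at zero. The system is \textbf{approximately controllable} on $[0,\tau]$ if $\overline{\Rc}=L^2(\Omega)$.

We denote by $\dist$ the geodesic distance in $\Omega$. It extends to $\overline\Omega$ and is comparable with the Euclidean distance. Put
\[
d(x)=\dist(x,\omega),\qquad L=\sup_\Omega d,\qquad \Omega_R=\{x\in\Omega: d(x)<R\}.
\]
We regard $L^2(\Omega_R)$ as a subspace of $L^2(\Omega)$, equal to $\{0\}$ when $R\le0$. In the following hypotheses $C_0\geq0$ is a constant and $k\ge0$ is a bounded Borel function on $(0,\tau]$, which need not be the same in (H2) and (H3).

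\medskip
\noindent(H1) $|F(t,x,z,z',u)|\le\rho(|z'|)$ for some continuous function $\rho$.

\smallskip
\noindent(H2) $|M(t,s,x,z)|\le C_0+k(t-s)|z|^p$, and $\limsup_{\sigma\to0^+}4\sigma\log k(\sigma)\le-\ell^2$.

\smallskip
\noindent(H3) $M(t,s,x,z)\ge k(t-s)|z|^p-C_0$, $\ F\ge-C_0$, and
\[
\liminf_{\sigma\to0^+}4\sigma\log k(\sigma)\ge-\ell^2 .
\]

Hypothesis (H1) is the delay condition of \cite{GL20}, and a bounded memory is the case $k=0$ of (H2). Our main result is the following.

\begin{teo}\label{teo:main}
Let $p>1$, $\ell>0$ and $R_*=\ell/(\sqrt p-1)$.
\begin{enumerate}[(a)]
\item If \textup{(H1)} and \textup{(H2)} hold, then $\overline{\Rc}+L^2(\Omega_{R_*})=\overline{\Rc}$.
\item Let \textup{(H3)} hold; here $\ell=0$ is also allowed. For each compact set $K\subset\{x\in\Omega:d(x)>R_*\}$ there is a constant $C_K$, independent of $u$, $\Phi$ and the maps $I_j$, such that every solution on $[0,\tau]$ satisfies
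\[
z(\tau,x)\ge-C_K,\qquad x\in K.
\]
\item Let \textup{(H1)--(H3)} hold and let $\Rc\neq\emptyset$. Then $\overline\Rc$ contains a straight line with direction $w\neq0$ if and only if $w\in L^2(\Omega_{R_*})$. Moreover, \eqref{eq:main} is approximately controllable on $[0,\tau]$ if and only if
\[
\ell\ge(\sqrt p-1)L .
\]
\end{enumerate}
\end{teo}

The range $R_*$ does not depend on the time $\tau$, the dimension, or a constant factor in the kernel. Part (b) is a universal bound of Keller--Osserman type. Unlike the classical bound, it starts only at a positive distance from $\omega$.

The value of $R_*$ reflects the fact that the memory in \eqref{eq:main} acts pointwise in $x$. To see this, consider an abstract system, as in \cite{GL20}. Let $\Z,\U$ be real separable Hilbert spaces, let $A\ge0$ be self-adjoint in $\Z$, and let $B:\U\to\Z$ be bounded. For $u\in L^\infty(0,\tau;\U)$ consider
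\begin{equation}\label{eq:abs}
\left\{
\begin{array}{l}
\displaystyle z'=-Az+Bu+\int_0^tM(t,s,z(s))\,ds+F(t,z(t),z(t-r),u(t)),\\[2mm]
z=\Phi\ \text{ on }[-r,0],\qquad z(t_j^+)=z(t_j)+I_j(z(t_j)).
\end{array}\right.
\end{equation}
The nonlinear terms now take values in $\Z$. The regularity assumptions, the set $\Rc$, and (H1), (H2) are understood with norms in place of absolute values. For $R>0$ let
\[
\W_R=\overline{\operatorname{span}}\,\{\cos(s\sqrt A)Bv:\ 0\le s\le R,\ v\in\U\}.
\]

\begin{teo}\label{teo:abs}
Let $p\ge1$ and $\ell>0$.
\begin{enumerate}[(a)]
\item If \eqref{eq:abs} satisfies \textup{(H1)} and \textup{(H2)}, then $\overline\Rc+\W_{\ell/\sqrt p}=\overline\Rc$.
\item Let $R>\ell/\sqrt p$ and let $\phi$ be a unit vector orthogonal to $\W_R$. Take $F=0$ and
\[
M(t,s,z)=b\,e^{-\frac{\ell^2}{4(t-s)}}\norm z^p\phi,
\]
where $b>0$ is arbitrary if $p>1$ and large enough if $p=1$. Then $\inner{\cdot,\phi}$ is bounded below on $\Rc$, so $\Rc$ is not dense.
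\end{enumerate}
\end{teo}

For the heat equation $\W_R=L^2(\Omega_R)$, by Lemma \ref{lem:wave} below. So, as long as $\Rc\ne\emptyset$, all nonlocal memories of the class (H2) preserve its approximate controllability exactly when $\ell\ge\sqrt p\,L$. Locality lowers this threshold by $L$.

\section{Linear System Characterization}\label{sec:linear}

We first describe targets which the linear system $z'=-Az+Bu$ can approach when the growth of the control near the final time is limited. We write $\theta=\tau-t$ for the remaining time and $T(\theta)=e^{-\theta A}$. The controllability operator of the interval $[\tau-\delta,\tau]$ is
\[
G_\delta v=\int_0^\delta T(\theta)Bv(\theta)\,d\theta .
\]
By the \emph{heat case} we mean that $\Z=L^2(\Omega)$, $\U=L^2(\omega)$, $A=-\Delta$ with Dirichlet conditions, and $B$ is the extension by zero.

The next two lemmas are essentially classical. The passage between heat and waves goes back to Kannai \cite{Ka} and was used in control theory by Miller \cite{Mi}. Phragm\'en--Lindel\"of arguments that link Gaussian decay with propagation speed appear in \cite{Si}.

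\begin{lemma}\label{lem:laplace}
Let $\phi,\psi\in\Z$ and $R,\delta>0$. If
\[
\int_0^\delta e^{\frac{R^2}{4\theta}}|\inner{T(\theta)\phi,\psi}|\,d\theta<\infty,
\]
then $\inner{\cos(s\sqrt A)\phi,\psi}=0$ for $|s|\le R$.
\end{lemma}

\begin{proof}
The function $f(s)=\inner{\cos(s\sqrt A)\phi,\psi}$ is even, bounded and continuous. By the spectral theorem, for $\mu>0$,
\[
\int_0^\infty e^{-\mu s}f(s)\,ds=\mu\inner{(\mu^2+A)^{-1}\phi,\psi}
=\mu\int_0^\infty e^{-\mu^2\theta}\inner{T(\theta)\phi,\psi}\,d\theta .
\]
Since $\mu^2\theta+R^2/(4\theta)\ge R\mu$, this is $O(\mu e^{-R\mu}+e^{-\delta\mu^2})$ as $\mu\to+\infty$. Hence, for $0<S<R$, the function
\[
H(\mu)=\int_0^Se^{\mu(S-s)}f(s)\,ds
\]
tends to zero as $\mu\to+\infty$. It is entire, of exponential type, and bounded for $\operatorname{Re}\mu\le0$. The Phragm\'en--Lindel\"of principle in the two remaining quadrants shows that $H$ is bounded. Thus $H=0$, and $f=0$ on $[0,S]$.
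\end{proof}

\begin{lemma}\label{lem:wave}
In the heat case, $\W_R=L^2(\Omega_R)$ for all $R>0$.
\end{lemma}

\begin{proof}
Put $W(s)=\cos(s\sqrt A)\phi$. We must show that $W=0$ in $(-R,R)\times\omega$ if and only if $\phi=0$ in $\Omega_R$. The ``if'' part is the finite speed of propagation.

For the converse we use Holmgren's theorem in the following form \cite[Theorem 8.6.8]{Ho}. Let $X_1\subset X_2$ be open convex sets such that every characteristic hyperplane meeting $X_2$ also meets $X_1$. Then a distribution solution of the wave equation in $X_2$ which vanishes in $X_1$ vanishes in $X_2$.

Suppose that $W=0$ near $(-S,S)\times\{y\}$, and let $[y,y']\subset\Omega$ be a segment of length $l<S$. For $l<S'<S$ and small $\varepsilon$, take $X_1=(-S',S')\times B(y,\varepsilon)$, and let $X_2$ be the convex hull of $X_1$ and $(-S'+l,S'-l)\times B(y',\varepsilon)$. For every unit vector $e$, the function $s-e\cdot x$ has the same range on $X_1$ and $X_2$. Hence $W=0$ near $(-S+l,S-l)\times\{y'\}$. Each $x\in\Omega_R$ is joined to $\omega$ by a polygonal path of length less than $R$. Therefore $W=0$ near $(0,x)$, and $\phi=0$ near $x$.
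\end{proof}

\begin{teo}\label{teo:linear}
Let $R,\delta>0$.
\begin{enumerate}[(a)]
\item Every $w\in\W_R$ is a limit of states $G_\delta v$ with $v\in L^\infty(0,\delta;\U)$ and $\norm{v(\theta)}\le e^{R^2/(4\theta)}$.
\item In the heat case, every $w\in L^2(\Omega_R)$ is a limit in $L^2(\Omega)$ of states $G_\delta v$ with $v\in L^\infty((0,\delta)\times\omega)$ and $|v(\theta,x)|\le e^{R^2/(4\theta)}$.
\end{enumerate}
\end{teo}

\begin{proof}
In both cases $w\in\W_R$, and the states $G_\delta v$ form a convex set containing $0$. If $w$ is not in its closure, there are $\phi\in\Z$ and $c\ge0$ such that $\inner{G_\delta v,\phi}\le c<\inner{w,\phi}$ for all these $v$. Take $v_0\in\U$ with $\norm{v_0}\le1$ in case (a), and with $|v_0|\le1$ in case (b). Choose
\[
v(\theta)=1_{\{\theta>1/n\}}\,e^{\frac{R^2}{4\theta}}\operatorname{sign}\big(\inner{T(\theta)\phi,Bv_0}\big)\,v_0
\]
and let $n\to\infty$. This gives the assumption of Lemma \ref{lem:laplace} with $\psi=Bv_0$. Such $v_0$ span a dense subspace of $\U$, so $\phi\perp\W_R$. Then $\inner{w,\phi}=0$, a contradiction.
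\end{proof}

The rest of this section concerns the heat case. Let $h(t,x,y)$ be the kernel of $T(t)$. We use two known facts. The first is the Gaussian bound \cite[\S3.2]{Da}, \cite{Gr}: for every $\gamma\in(0,1)$,
\begin{equation}\label{eq:gauss}
h(t,x,y)\le C_\gamma t^{-N/2}\exp\Big(-\frac{\gamma^2\dist(x,y)^2}{4t}\Big),\qquad t>0,\quad x,y\in\Omega .
\end{equation}
The second is Varadhan's formula for the Dirichlet kernel \cite{No}:
\begin{equation}\label{eq:varadhan}
\lim_{t\to0^+}4t\log h(t,x,y)=-\dist(x,y)^2,
\end{equation}
uniformly on compact subsets of $\Omega\times\Omega$.

The controls of Theorem \ref{teo:linear} create very large states. We locate these by means of the weights
\[
E_a(\theta,x)=\exp\Big(\frac{(a-d(x))_+^2}{4\theta}\Big),\qquad a\in\R,\quad\theta>0 .
\]
They are nondecreasing in $a$. Also $E_a\ge1$, with equality outside $\Omega_a$. In particular, $E_a\equiv1$ for $a\le0$.

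\begin{lemma}\label{lem:weights}
Let $0<\theta<\sigma$.
\begin{enumerate}[(a)]
\item If $a<b$, then $T(\sigma-\theta)E_a(\sigma)\le CE_b(\theta)$, with $C$ independent of $\theta$ and $\sigma$.
\item If $b\in\R$, $\lambda\ge0$ and $p\ge1$, then
\[
e^{-\frac{\lambda^2}{4(\sigma-\theta)}}E_b(\sigma)^p\le E_{\sqrt p\,b-\lambda}(\theta).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Both parts rest on the inequality
\begin{equation}\label{eq:cs}
\frac{(\alpha_1+\alpha_2)^2}{\sigma}\le\frac{\alpha_1^2}{\theta}+\frac{\alpha_2^2}{\sigma-\theta}.
\end{equation}
Since $d\geq0$, we have $\sqrt p\,(b-d)_+\le(\sqrt p\,b-\lambda-d)_+ +\lambda$, and (b) follows.

For (a), choose $\gamma\in(0,1)$ with $(1-\gamma)\sup\dist\le b-a$. Put $D=\dist(x,y)$ and $t=\sigma-\theta$. From $d(y)\ge d(x)-D$ we get
\[
(a-d(y))_+\le(b-d(x))_+ +\gamma D .
\]
By \eqref{eq:cs}, $E_a(\sigma,y)\le E_b(\theta,x)e^{\gamma^2D^2/(4t)}$. Now use \eqref{eq:gauss} with some $\gamma_1\in(\gamma,1)$, and $D\ge|x-y|$:
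\[
\int_\Omega h(t,x,y)e^{\frac{\gamma^2D^2}{4t}}dy
\le C\int_{\R^N}t^{-N/2}e^{-\frac{(\gamma_1^2-\gamma^2)|x-y|^2}{4t}}dy .
\]
The last integral does not depend on $t$ or $x$.
\end{proof}

For Theorem \ref{teo:main}(b) we need bounds for $h$ that hold up to the boundary. Let $\beta(x)$ be the distance from $x$ to $\partial\Omega$.

\begin{lemma}\label{lem:kernel}
Let $K\subset\Omega$ be compact, let $0<\eta<R$, and let $\zeta\in C^\infty(\overline\Omega)$ have zero normal derivative on $\partial\Omega$. There are $c,C>0$ such that, for $y\in K$, $x\in\Omega$, $0<\theta\le1$ and $D=\dist(x,y)$,
\begin{align}
h(\theta,x,y)&\ge c\,\beta(x)\,e^{-\frac{(D+\eta)^2}{4\theta}},\label{eq:lower}\\
h(\theta,x,y)+|\nabla\zeta(x)\cdot\nabla_xh(\theta,x,y)|&\le C\beta(x)\,e^{-\frac{(D-\eta)^2}{4\theta}}\quad\text{if }D\ge R.\label{eq:upper}
\end{align}
\end{lemma}

\begin{proof}
We begin with \eqref{eq:upper}. Extend $h(\cdot,\cdot,y)$ by zero to $\theta\le0$. By \eqref{eq:gauss}, the extension solves the heat equation for $x\ne y$, and it vanishes on $\partial\Omega$. Apply the interior and boundary estimates for the heat equation \cite[Chapter IV]{LSU} on backward cylinders of a fixed small size. They bound two space derivatives by the supremum over the cylinder. Together with \eqref{eq:gauss} for $\gamma$ close to $1$, this gives
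\[
(h+|\nabla_xh|+|\nabla_x^2h|)(\theta,x',y)\le Ce^{-\frac{(\dist(x',y)-\eta/2)^2}{4\theta}}
\quad\text{if }\dist(x',y)\ge R/2 .
\]
This proves \eqref{eq:upper} when $\beta(x)\ge\eta/2$. On $\partial\Omega$ the vector $\nabla_xh$ is normal, so both $h$ and $\nabla\zeta\cdot\nabla_xh$ vanish there. When $\beta(x)<\eta/2$, we integrate their gradients along the segment from $x$ to a nearest boundary point. On this segment $\dist(\cdot,y)\ge D-\eta/2$, and \eqref{eq:upper} follows.

To prove \eqref{eq:lower}, fix a small $\varepsilon>0$. For $j=1,2$, put $x_j=x$ if $\beta(x)\ge j\varepsilon$. Otherwise let $x_j$ be the point of the inner normal through $x$ with $\beta(x_j)=j\varepsilon$. Then $|x_1-x_2|\le\varepsilon$, the balls of radius $\varepsilon$ centred on $[x_2,x_1]$ lie in $\Omega$, and
\[
\varepsilon-|x-x_1|=\min\{\varepsilon,\beta(x)\}.
\]
The ball $B(x_2,\varepsilon)$ lies in the compact set $\{\beta\ge\varepsilon\}$, within geodesic distance $3\varepsilon$ of $x$. By \eqref{eq:varadhan} and the positivity of $h$,
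\[
h((1-\varepsilon)\theta,\cdot,y)\ge m_0:=c\exp\Big(-\frac{(D+4\varepsilon)^2}{4(1-\varepsilon)\theta}\Big)\quad\text{in }B(x_2,\varepsilon).
\]
Let $e_1$ be the first Dirichlet eigenfunction of $B(0,\varepsilon)$, with maximum $1$ and eigenvalue $\mu$. It satisfies $e_1(X)\ge c(\varepsilon-|X|)$. Put $V=(x_1-x_2)/(\varepsilon\theta)$, so that $|V|\le1/\theta$, and
\[
w(t,x')=\exp\Big(-\frac{V\cdot X}2-\frac{\varepsilon|V|}2-\frac{|V|^2t}4-\mu t\Big)e_1(X),\qquad X=x'-x_2-tV .
\]
This function solves the heat equation in the slanted cylinder $\{|X|<\varepsilon,\ 0<t<\varepsilon\theta\}$. It vanishes on the lateral boundary and is at most $1$ at $t=0$. By the maximum principle,
\[
h(\theta,x,y)\ge m_0\,w(\varepsilon\theta,x)\ge c\,m_0\,\beta(x)e^{-2\varepsilon/\theta}.
\]
If $\varepsilon$ is small enough, then $(D+4\varepsilon)^2/(1-\varepsilon)+8\varepsilon\le(D+\eta)^2$ for all $x,y$. This proves \eqref{eq:lower}.
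\end{proof}

\section{Controllability of the Semilinear System}\label{sec:semilinear}

As in \cite{BG,GL20}, we change a given control only on a short final interval. In those papers one such correction suffices, because the nonlinear error is small. Here the error may be very large. However, if the correction is aimed at $\Omega_R$, the error is large only within distance about $\sqrt p\,R-\ell$ of $\omega$. This is less than $R$ exactly when $R<R_*$. We then aim a second correction at the error, and so on. After finitely many corrections no large error is left.

Assume (H1) and (H2). Let $z$ be a solution of \eqref{eq:main} on $[0,\tau]$ with control $u$, and let $\norm z_\infty$ be its supremum norm on $[-r,\tau]\times\Omega$. Take
\[
0<\delta<\min\{1,r,\tau-t_m\},\qquad v\in L^\infty((0,\delta)\times\omega).
\]
Put $\tilde u(t)=u(t)$ for $t\le\tau-\delta$, and $\tilde u(t)=u(t)+v(\tau-t)$ afterwards. The corresponding solution $\tilde z$ equals $z$ up to time $\tau-\delta$. For later times, as long as it exists, we write
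\begin{equation}\label{eq:split}
\tilde z=z+Y+\xi,\qquad Y(t)=\int_{\tau-\delta}^tT(t-s)Bv(\tau-s)\,ds .
\end{equation}
Note that $Y$ is bounded and $Y(\tau)=G_\delta v$.

\begin{lemma}\label{lem:error}
Let $b\in\R$, $b'>\sqrt p\,b-\ell$, $\Lambda\ge1$ and $t^*\le\tau$. Suppose that $\tilde z$ exists and satisfies $|\tilde z(t)|\le\Lambda E_b(\tau-t)$ for $\tau-\delta\le t<t^*$. Then
\[
|\xi(t)|\le C\delta\Lambda^pE_{b'}(\tau-t),\qquad \tau-\delta\le t<t^* .
\]
The constant $C$ depends on $\norm z_\infty$, $b$ and $b'$, but not on $\delta$, $v$, $\Lambda$ or $t^*$.
\end{lemma}

\begin{proof}
Choose $\lambda\in(0,\ell)$ with $a:=\sqrt p\,b-\lambda<b'$. By (H2), $k(\sigma)\le Ce^{-\lambda^2/(4\sigma)}$ on $(0,\tau]$. There are no impulses after $\tau-\delta$, and $\tilde z(s-r)=z(s-r)$ because $\delta<r$. Hence $\xi(t)=\int_{\tau-\delta}^tT(t-s)g(s)\,ds$, where
\begin{align*}
g(s)={}&\int_{\tau-\delta}^s\big[M(s,l,\tilde z(l))-M(s,l,z(l))\big]\,dl\\
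&+F(s,\tilde z(s),z(s-r),\tilde u(s))-F(s,z(s),z(s-r),u(s)).
\end{align*}
By (H1), (H2) and Lemma \ref{lem:weights}(b),
\[
|g(s)|\le C+C\Lambda^p\int_{\tau-\delta}^se^{-\frac{\lambda^2}{4(s-l)}}E_b(\tau-l)^p\,dl\le C\Lambda^pE_a(\tau-s).
\]
Now apply Lemma \ref{lem:weights}(a) and integrate in $s$.
\end{proof}

We shall use the following remark twice. If $\lambda>(\sqrt p-1)b_0$, then
\begin{equation}\label{eq:iter}
b_{n+1}=\sqrt p\,b_n-\lambda
\end{equation}
defines a sequence which decreases strictly to $-\infty$. Indeed, the negative number $b_n-\lambda/(\sqrt p-1)$ is multiplied by $\sqrt p$ at each step.

\begin{lemma}\label{lem:step}
Let $0<R<R_*$ and $\sqrt p\,R-\ell<R'<R$. Then
\[
\Rc+L^2(\Omega_R)\subset\overline{\Rc+L^2(\Omega_{R'})}.
\]
\end{lemma}

\begin{proof}
Let $z(\tau)\in\Rc$, $w\in L^2(\Omega_R)$ and $0<\epsilon<1/2$. Fix $b\in(R,R_*)$ with $\sqrt p\,b-\ell<R'$.

\emph{Choice of the control.} Let $C_1$ be the constant of Lemma \ref{lem:weights}(a) for the pair $R<b$. Put $\Lambda=\norm z_\infty+2$, and let $C_2$ be the constant of Lemma \ref{lem:error} for $b$ and $b'=R'$. Choose $\delta$ so small that
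\[
C_1\delta\le1,\qquad C_2\delta\Lambda^p\le\epsilon .
\]
Then choose $v$ by Theorem \ref{teo:linear}(b), with $\norm{G_\delta v-w}<\epsilon$. Since $d=0$ on $\omega$, we have $|Bv(\theta)|\le E_R(\theta)$. Therefore $|Y(t)|\le E_b(\tau-t)$.

\emph{Existence on $[0,\tau)$.} As long as $|\xi(t)|\le E_b(\tau-t)$, we have $|\tilde z(t)|\le\Lambda E_b(\tau-t)$. Lemma \ref{lem:error} then gives
\begin{equation}\label{eq:xi}
|\xi(t)|\le\epsilon E_{R'}(\tau-t)\le\tfrac12E_b(\tau-t).
\end{equation}
The function $t\mapsto\sup_x|\xi(t,x)|/E_b(\tau-t,x)$ is continuous and vanishes at $\tau-\delta$. Moreover, $E_b(\tau-t)$ is bounded on compact subintervals of $[\tau-\delta,\tau)$. By continuation, $\tilde z$ exists on $[0,\tau)$ and \eqref{eq:xi} holds on $[\tau-\delta,\tau)$.

\emph{No blow-up at $\tau$.} Fix $\lambda$ with $(\sqrt p-1)b<\lambda<\ell$, and define $b_n$ by \eqref{eq:iter} with $b_0=b$. Suppose that $|\tilde z(t)|\le\Lambda_nE_{b_n}(\tau-t)$ on $[\tau-\delta,\tau)$, as is true for $n=0$. Since $z$ and $Y$ are bounded, Lemma \ref{lem:error} gives the same bound with $b_{n+1}$ and some finite $\Lambda_{n+1}$. For large $n$ we have $E_{b_n}\equiv1$. So $\tilde z$ is bounded and extends to $[0,\tau]$.

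\emph{The final state.} Outside $\Omega_{R'}$ we have $E_{R'}=1$, so \eqref{eq:xi} gives $|\xi(\tau)|\le\epsilon$ there. Put $w'=1_{\Omega_{R'}}\xi(\tau)\in L^2(\Omega_{R'})$. By \eqref{eq:split},
\[
\norm{(\tilde z(\tau)-w')-(z(\tau)+w)}\le\epsilon\,(1+|\Omega|^{1/2}).
\]
Since $\tilde z(\tau)\in\Rc$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{teo:main}(a)]
Let $0<R<R_*$. Fix $\lambda$ with $(\sqrt p-1)R<\lambda<\ell$, and define $b_n$ by \eqref{eq:iter} with $b_0=R$. Let $n$ be the first index with $b_n\le0$. By Lemma \ref{lem:step},
\[
\overline{\Rc+L^2(\Omega_{b_0})}\subset\overline{\Rc+L^2(\Omega_{b_1})}\subset\dots\subset\overline{\Rc+L^2(\Omega_{b_n})}=\overline\Rc .
\]
It remains to note that $\bigcup_{R<R_*}L^2(\Omega_R)$ is dense in $L^2(\Omega_{R_*})$.
\end{proof}

For part (b) we use a test function and Young's inequality, in the manner of Baras and Pierre \cite{BP}. The test function is a truncated heat kernel. The point is to compare the truncation error with the convolution of the test function with $k$.

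\begin{proof}[Proof of Theorem \ref{teo:main}(b)]
Put $q=p/(p-1)$. Choose $R$ with $R_*<R<\min_Kd$, and then $\eta>0$ with
\begin{equation}\label{eq:eta}
(\sqrt p+3)\eta\le(\sqrt p-1)R-\ell .
\end{equation}
In particular, $\eta<R$. By (H3), we can fix $\delta>0$ with $2\delta<\min\{1,\tau-t_m\}$ and
\begin{equation}\label{eq:klow}
k(\sigma)\ge e^{-\frac{(\ell+\eta)^2}{4\sigma}},\qquad0<\sigma\le2\delta .
\end{equation}

\emph{The test function.} The sets $\{\dist(\cdot,K)\le R\}$ and $\overline\omega$ are disjoint and compact in $\overline\Omega$. Take a smooth $\zeta_0:\R^N\to[0,1]$ which equals $1$ near the first and $0$ near the second. Let $\pi$ be the nearest point projection onto $\partial\Omega$. Let $\vartheta$ be a smooth cut-off with values in $[0,1]$, equal to $1$ near $\partial\Omega$ and supported in a thin collar. Then $\zeta=\vartheta\,(\zeta_0\circ\pi)+(1-\vartheta)\zeta_0$ is smooth, has values in $[0,1]$, and satisfies
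\[
\zeta=1\ \text{ on }\{\dist(\cdot,K)\le R\},\qquad\zeta=0\ \text{ on }\omega,\qquad\partial_\nu\zeta=0\ \text{ on }\partial\Omega .
\]
Let $\chi:[0,\infty)\to[0,1]$ be smooth, equal to $1$ on $[0,\delta]$ and to $0$ on $[2\delta,\infty)$. For $y\in K$ and $0<\theta\le2\delta$ define
\[
\varphi(\theta,x)=\chi(\theta)\zeta(x)^{2q}h(\theta,x,y),\qquad f=(\partial_\theta-\Delta)\varphi,
\]
\[
P(\theta,x)=\int_0^\theta k(\theta-\sigma)\varphi(\sigma,x)\,d\sigma .
\]
We claim that, with $C$ independent of $y\in K$,
\begin{equation}\label{eq:claim}
|f|^q\le CP^{q-1}\qquad\text{in }(0,2\delta]\times\Omega .
\end{equation}

\emph{Proof of the claim.} We have
\[
f=\chi'\zeta^{2q}h-\chi\big(4q\,\zeta^{2q-1}\nabla\zeta\cdot\nabla_xh+h\,\Delta(\zeta^{2q})\big),\qquad|\Delta(\zeta^{2q})|\le C\zeta^{2q-2}.
\]
Let first $\theta\le\delta$, and put $D=\dist(x,y)$. If $D<R$, then $f=0$. If $D\ge R$, then \eqref{eq:upper} gives
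\begin{equation}\label{eq:f}
|f|\le C\zeta^{2q-2}\beta\,e^{-\frac{(D-\eta)^2}{4\theta}}.
\end{equation}
To estimate $P$, put $\sigma_*=\theta(D+\eta)/(D+\ell+2\eta)$. For $0<\kappa<1$ and $(1-\kappa)\sigma_*<\sigma<\sigma_*$,
\[
\frac{(D+\eta)^2}{\sigma}+\frac{(\ell+\eta)^2}{\theta-\sigma}\le\frac{(D+\ell+2\eta)^2}{(1-\kappa)\theta}.
\]
We integrate over this interval, whose length is at least $c\kappa\theta$, and use \eqref{eq:lower} and \eqref{eq:klow}. For a fixed small $\kappa$ we obtain
\begin{equation}\label{eq:P}
P\ge c\,\theta\,\zeta^{2q}\beta\,e^{-\frac{(D+\ell+2\eta)^2}{4(1-\kappa)\theta}}
\ge c\,\zeta^{2q}\beta\,e^{-\frac{(D+\ell+3\eta)^2}{4\theta}} .
\end{equation}
Compare the $q$-th power of \eqref{eq:f} with the $(q-1)$-th power of \eqref{eq:P}. The powers of $\zeta$ agree, and $\beta^q\le C\beta^{q-1}$. Since $q=p(q-1)$, the exponential factors are in the right order provided that
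\[
\sqrt p\,(D-\eta)\ge D+\ell+3\eta .
\]
This holds for $D\ge R$ by \eqref{eq:eta}.

Let now $\delta\le\theta\le2\delta$. For these times $h$ is smooth up to the boundary, so $h\le C\beta$. With \eqref{eq:upper} this gives $|f|\le C\zeta^{2q-2}\beta$. Integration over $\delta/4<\sigma<\delta/2$ gives $P\ge c\,\zeta^{2q}\beta$. Thus \eqref{eq:claim} holds in this case too.

\emph{Conclusion.} On $(t_m,\tau]$ the function $z$ is a continuous strong solution of $\partial_tz-\Delta z=S$. Here the bounded function $S$ is the sum of the control, memory and delay terms. Both $z$ and $\varphi$ vanish on $\partial\Omega$. Also $\varphi(2\delta)=0$, and $\varphi(\theta)$ tends to the Dirac mass at $y$ as $\theta\to0$. Integration by parts gives
\begin{equation}\label{eq:dual}
z(\tau,y)=\int_0^{2\delta}\!\!\int_\Omega S(\tau-\sigma)\varphi(\sigma)\,dx\,d\sigma-\int_0^{2\delta}\!\!\int_\Omega z(\tau-\theta)f(\theta)\,dx\,d\theta .
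\end{equation}
We have $\varphi\ge0$, $\iint\varphi\le1$, and $\varphi=0$ on $\omega$. Outside $\omega$, (H3) gives
\[
S(\tau-\sigma)\ge\int_\sigma^{2\delta}k(\theta-\sigma)|z(\tau-\theta)|^p\,d\theta-C_0(1+\tau).
\]
By Fubini's theorem,
\[
z(\tau,y)\ge\int_0^{2\delta}\!\!\int_\Omega\big(P\,|z(\tau-\theta)|^p-|f|\,|z(\tau-\theta)|\big)\,dx\,d\theta-C_0(1+\tau).
\]
By \eqref{eq:claim}, $|f|\le CP^{1/p}$. So the integrand is at least $\min_{X\ge0}(X^p-CX)$, which is finite and does not depend on $z$ or $y$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{teo:main}(c)]
The function $d$ is locally Lipschitz, and $|\nabla d|=1$ almost everywhere in $\{d>0\}$. Since $\nabla d=0$ almost everywhere on each level set, the set $\{d=R_*\}$ has measure zero.

By (a), every nonzero $w\in L^2(\Omega_{R_*})$ is the direction of a line in $\overline\Rc$. Conversely, the bound in (b) holds almost everywhere on $K$ for every element of $\overline\Rc$. Hence the direction of any line in $\overline\Rc$ vanishes almost everywhere in $\{d>R_*\}$, and so it belongs to $L^2(\Omega_{R_*})$.

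If $L\le R_*$, then $L^2(\Omega_{R_*})=L^2(\Omega)$, and (a) gives $\overline\Rc=L^2(\Omega)$. If $L>R_*$, then $\{d>R_*\}$ contains a ball, and (b) shows that $\overline\Rc\ne L^2(\Omega)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{teo:abs}]
(a) Let $0<R<\ell/\sqrt p$, $w\in\W_R$, $z(\tau)\in\Rc$ and $\epsilon>0$. We use the decomposition \eqref{eq:split}, with $v$ given by Theorem \ref{teo:linear}(a) and $\norm{G_\delta v-w}<\epsilon$. Then $\norm{Y(s)}\le e^{R^2/(4(\tau-s))}$. Since $\sqrt p\,R<\ell$, (H2) gives
\[
k(t-s)\le Ce^{-\frac{pR^2}{4(t-s)}}\le Ce^{-\frac{pR^2}{4(\tau-s)}},\qquad s<t\le\tau .
\]
So, as long as $\norm\xi\le1$, the quantity $k(t-s)\norm{\tilde z(s)}^p$ is bounded independently of $\delta$ and $v$. The same is true of the delay term, by (H1). It follows that $\norm\xi\le C\delta$. For small $\delta$, continuation shows that $\tilde z$ exists on $[0,\tau]$ and
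\[
\norm{\tilde z(\tau)-z(\tau)-w}\le\epsilon+C\delta .
\]
Thus $\Rc+\W_R\subset\overline\Rc$. By the strong continuity of $\cos(s\sqrt A)$, the union of these spaces $\W_R$ is dense in $\W_{\ell/\sqrt p}$.

(b) Fix $\ell/\sqrt p<R_1<R_2<R$, and take $\zeta\in C_c^\infty(-R,R)$ equal to $1$ on $[-R_2,R_2]$. We truncate Kannai's formula, putting
\[
\psi(\theta)=\int_\R\zeta(s)\Gamma(\theta,s)\cos(s\sqrt A)\phi\,ds,\qquad\Gamma(\theta,s)=\frac{e^{-s^2/(4\theta)}}{\sqrt{4\pi\theta}} .
\]
Then $B^*\psi=0$, because $\phi\perp\W_R$. Also $\psi(\theta)\to\phi$ as $\theta\to0$. Two integrations by parts show that $\psi(\theta)\in D(A)$ and
\[
\psi'+A\psi=-\int_\R(2\zeta'\partial_s\Gamma+\zeta''\Gamma)\cos(s\sqrt A)\phi\,ds .
\]
Choose $\delta>0$ with $2\delta<\tau-t_m$ and $\inner{\psi,\phi}\ge1/2$ on $(0,2\delta]$. With $\chi$ as above, put $\varphi=\chi\psi$ and $f=\varphi'+A\varphi$. For $0<\theta\le2\delta$ we have
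\[
\norm{f(\theta)}\le Ce^{-\frac{R_1^2}{4\theta}},\qquad
\int_0^\theta e^{-\frac{\ell^2}{4(\theta-\sigma)}}\inner{\varphi(\sigma),\phi}\,d\sigma\ge c\,e^{-\frac{pR_1^2}{4\theta}} .
\]
The second bound follows by integrating over $0<\sigma<\kappa\theta$, where $0<\kappa\le1/2$ satisfies $\ell^2<(1-\kappa)pR_1^2$.

Now test \eqref{eq:abs} with $\varphi(\tau-t)$, as in \eqref{eq:dual}. The control drops out, and the memory of the times before $\tau-2\delta$ contributes a nonnegative term. With $X(\theta)=e^{-R_1^2/(4\theta)}\norm{z(\tau-\theta)}$ we find
\[
\inner{z(\tau),\phi}\ge\int_0^{2\delta}\big(bc\,X(\theta)^p-CX(\theta)\big)\,d\theta .
\]
The integrand is bounded below independently of $z$ if $p>1$, and also if $p=1$ and $b\ge C/c$.
\end{proof}

\section{Final Remarks}

The kernels of Theorem \ref{teo:main} are those that diffusion itself produces. Suppose that a substance has concentration $g(z(t,x))$ at the end of a transversal half-line, initially empty, and acts on $z$ through its concentration at depth $\ell$. Its effect is
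\[
\int_0^tk_\ell(t-s)g(z(s,x))\,ds,\qquad k_\ell(\sigma)=\frac{\ell}{\sqrt{4\pi\sigma^3}}\,e^{-\frac{\ell^2}{4\sigma}} .
\]
Take $g(z)=z^2$, $F=0$, $\Phi=0$ and no impulses. Then, for every $\tau>0$, the system is approximately controllable if and only if $L\le(1+\sqrt2)\ell$. Changing $z$ into $-z$ gives the same criterion for the logistic law $g(z)=z(1-z)$.

The theorem also decides the conjecture of \cite{GL20} for kernels on either side of this scale. Let $M=k(t-s)|z|^p$ with $p>1$, let $F$ satisfy (H1) and be bounded below, and assume that $\Rc\ne\emptyset$ and that $\omega$ is not dense in $\Omega$. For $k(\sigma)=\exp(-\sigma^{-\gamma})$ with $\gamma>1$, the system is approximately controllable whatever $p$ and $\omega$ are. For $0<\gamma<1$, and for $k(\sigma)=\sigma^n$ with $n\ge0$, it never is.

It may be surprising that the geometry enters only through $L$. The exponential rate of the small-time cost of null controllability is at least $L^2/4$ \cite{Mi}, but it admits no upper bound in terms of $L$ alone, even in a disk \cite{LL}. Our argument avoids that cost. Theorem \ref{teo:linear} limits the control by a function of the remaining time and asks for no bound on its norm.

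Finally, the sign condition in (H3) is used in an essential way. For an odd law such as $M=\pm k_\ell(t-s)|z|^{p-1}z$, Theorem \ref{teo:main}(a) shows that the range of the control is at least $R_*$. We do not know whether cancellations inside the memory can make it larger.

\end{document}
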